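# Moment bounds for order statistics of nonnegative sequences with constant conditional mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadatos found the best bound for $\mathbb E(X_{k:n})^\alpha$ in terms of the mean of a nonnegative iid sample. We assume only that each observation has this mean conditionally on the earlier ones. For $2\le k\le n-1$ and $1\le\alpha<n+1-k$, the iid bound can then always be exceeded, but by at most an absolute factor. When $k$ and $n-k$ tend to infinity, we determine the asymptotics of the optimal bound for all these $\alpha$. The iid bound remains asymptotically correct except when $\alpha$ is of order $\sqrt{n(n-k)/k}$. Below that order we also find the exact second-order term. For $k=2$ and integer $\alpha$ we obtain a closed formula.

## 1 Introduction

Bounds for expected order statistics in terms of population moments go back to Moriguti (1953), Gumbel (1954) and Hartley and David (1954). For nonnegative populations the mean alone suffices, as Papadatos (1997) showed. Papadatos (2021, Theorem 2) extended this to higher moments. If $X_1,\dots,X_n$ are iid nonnegative random variables (rv's) with mean $\mu$, and

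$$2\le k\le n-1,\qquad 1\le\alpha<r:=n+1-k,\tag{1}$$

then the $k$th smallest observation satisfies

$$\mathbb E(X_{k:n})^\alpha\le A_{k:n}(\alpha)\,\mu^\alpha,\qquad A_{k:n}(\alpha)=\max_{0<q<1}q^{-\alpha}\,\mathbb P(\mathrm{Bin}(n,q)\ge r).\tag{2}$$

A two-valued population attains equality, so the constant cannot be improved. We ask how far the independence assumption can be weakened.

Under arbitrary dependence, the best bound for the expectation is $n\mu/r$, and higher moments may be infinite. For that setting see Caraux and Gascuel (1992), Rychlik (1992) and, for general marginals, Lin, Sun and Wang (2026). Between the two extremes lies the martingale condition

$$X_i\ge0,\qquad \mathbb E(X_i\mid X_1,\dots,X_{i-1})=\mu,\qquad i=1,\dots,n.\tag{3}$$

In an $r$-out-of-$n$ system, (3) says that each component has its nominal mean life whatever the earlier lifetimes were, while the shape of its distribution may depend on them. For $\mu=1$, such rv's are sequential e-values (Vovk and Wang 2021).

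Martingale conditions are well studied for sums. Bentkus (2004) bounded tails of martingales with bounded differences by constant multiples of binomial tails, and Osękowski (2010) gave sharp inequalities for nonnegative adapted summands. We know of no corresponding results for non-extreme order statistics.

Several iid bounds survive under (3). The inequalities of Papadatos (2021) for the minimum and for $\alpha=r$ keep their proofs. The conditional Markov inequality gives $\mathbb P(X_{k:n}\ge\mu/q)\le\mathbb P(\mathrm{Bin}(n,q)\ge r)$, so the extremal tail probabilities are also unchanged.

The moments in the range (1) behave differently. Let $B_{k:n}(\alpha)$ be the best constant in (2) under (3), and put $\sigma=\sqrt{(k-1)/(nr)}$. We prove that

$$A_{k:n}(\alpha)<B_{k:n}(\alpha)\le C\,A_{k:n}(\alpha)$$

throughout (1), with $C$ absolute. No such $C$ exists if (3) is weakened to factorization of the product moments.

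When $\min\{k,n-k\}\to\infty$, there are three regimes.

* If $\alpha\sigma\to\infty$, the two constants are asymptotically equal.
* If $\alpha\sigma$ has a finite positive limit, their ratio has a limit greater than one, given by a Brownian control problem.
* If $\alpha\sigma\to0$, the ratio again tends to one, but
$$B_{k:n}(\alpha)^{1/\alpha}=\frac nr\big(1-(2+o(1))\,\sigma\big),$$
whereas the corresponding iid correction is of larger order than $\sigma$.

For example, the largest expected sample median under (3), for odd $n$, is $\mu\,(2-(4+o(1))/\sqrt n)$.

Section 2 contains the bounds that follow from product moments. Sections 3, 4 and 5 treat the three regimes in turn, and the absolute factor is obtained in Section 3. Section 6 gives the exact bound for $k=2$ and integer $\alpha$.

## 2 Moment bounds from product moments

Throughout we assume (1) and take $\mu=1$. A sequence satisfying (3) is called *admissible*, and $\mathcal F_i$ denotes the past up to step $i$. We write $T=X_{k:n}$, $A=A_{k:n}(\alpha)$, $B=B_{k:n}(\alpha)$ and

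$$p=\frac rn,\qquad s=\sqrt{np(1-p)},\qquad \sigma=\frac sr,\qquad a=\alpha\sigma .$$

Thus $\sigma s=1-p$, $p\sigma=s/n$ and $a\le\min\{\alpha,s\}$. Also, $s\to\infty$ if and only if $\min\{k,n-k\}\to\infty$. Limits are taken along sequences of triples $(n,k,\alpha)$. The letter $C$ denotes absolute constants.

For $0\le b<r$, define

$$t_b=\frac{n-b}{r-b},\qquad D(b)=\exp\int_0^b\log t_c\,dc=\frac{n^n(r-b)^{r-b}}{r^r(n-b)^{n-b}}.$$

**Lemma 1.** *Every admissible sequence satisfies $\mathbb ET^b\le D(b)$ for $0\le b<r$. In particular,*

$$\mathbb E(pT)^b\le e^{b^2\sigma^2},\qquad 0\le b\le r/2.\tag{4}$$

**Proof:** Let $b>0$ and $\kappa=b/(n-b)$. Differentiation shows that $t^b(1+\kappa t)^{-r}$ is largest at $t=t_b$. This gives

$$t^b\le D(b)\,\frac{(1+\kappa t)^r}{(1+\kappa)^n},\qquad t\ge0,\tag{5}$$

with equality at $t_b$. Now $(1+\kappa T)^r\le\prod_i(1+\kappa X_i)$, and the product has mean $(1+\kappa)^n$. For (4), note that $pt_c=1+c(1-p)/(r-c)\le1+2c\sigma^2$ when $c\le r/2$. $\Box$

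This proof, like that of Theorem 1 in Papadatos (2021), uses only the following consequence of (3):

$$\mathbb E\prod_{i\in S}X_i=1\quad\text{for all }S\subseteq\{1,\dots,n\}.\tag{6}$$

The next result shows exactly what (6) gives at integer orders. Its upper bound is the symmetric polynomial argument of Schmidt, Siegel and Srinivasan (1995).

**Theorem 1.** *For integer $\alpha$, the supremum of $\mathbb ET^\alpha$ over nonnegative rv's satisfying (6) equals $\binom n\alpha/\binom r\alpha$.*

**Proof:** The upper bound follows from $\binom r\alpha T^\alpha\le\sum_{|S|=\alpha}\prod_{i\in S}X_i$.

Put $c_j=\binom nj/\binom rj=t_0\cdots t_{j-1}$ for $0\le j\le r$. Since $t_j$ increases, $c_jt_\alpha^{-j}$ is smallest at $j=\alpha$. With probability $(1-\varepsilon)c_\alpha t_\alpha^{-\alpha}\le1-\varepsilon$, give the value $t_\alpha$ to a uniformly chosen set of $r$ coordinates and $0$ to the others. This contributes $(1-\varepsilon)c_\alpha$ to $\mathbb ET^\alpha$ and at most $1-\varepsilon$ to each product moment.

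To make up the deficits, for each $l=1,\dots,n$ give the value $M$ to a uniformly chosen set of $l$ coordinates, and $0$ to the others, with probability $\binom nlx_lM^{-l}$. This adds $\sum_{l\ge j}\binom{n-j}{l-j}M^{j-l}x_l$ to each product moment of order $j\ge1$. As $M\to\infty$, the matrix of this linear system tends to the identity. For large $M$, (6) therefore holds with bounded positive $x_l$, and the added probability is less than $\varepsilon$. Put the remaining mass at the origin and let $\varepsilon\to0$. $\Box$

## 3 High moments in the martingale case

We use the local limit theorem for the binomial distribution in the form

$$\sup_j\Big|w\,\mathbb P(\mathrm{Bin}(m,q)=j)-\varphi\Big(\frac{j-mq}w\Big)\Big|\le\frac Cw,\qquad w^2=mq(1-q),\tag{7}$$

where $\varphi$ is the standard normal density; see Pitman (1997). We first show that a small adapted drift does not raise the largest point probability.

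**Lemma 2.** *Let $S_m$ be a sum of $m$ adapted indicators whose conditional means lie within $\eta$ of $q$. If $w^2=mq(1-q)\to\infty$ and $m\eta=o(w)$, then*

$$\max_j\mathbb P(S_m=j)\le\frac{1+o(1)}{w\sqrt{2\pi}}.$$

**Proof:** Let $S_l$ be the partial sums, $q_i$ the conditional means, and $b_l$ the mass function of $\mathrm{Bin}(l,q)$. Telescoping $\mathbb E\,b_{l-i}(j-S_i)$ over $i$, as in Lindeberg's method, gives

$$\mathbb P(S_l=j)-b_l(j)=\sum_{i=1}^l\mathbb E\Big[(q_i-q)\big(b_{l-i}(j-S_{i-1}-1)-b_{l-i}(j-S_{i-1})\big)\Big].$$

Put $\rho_l=\max_j\mathbb P(S_l=j)$, $\gamma_l=(1+lq(1-q))^{-1/2}$ and $R=\max_{l\le m}\rho_l/\gamma_l$. By unimodality and (7),

$$\sum_j|b_l(j-1)-b_l(j)|=2\max b_l\le C\gamma_l.$$

One of $i-1$ and $l-i$ is at least $(l-1)/2$, so

$$\sum_{i=1}^l\gamma_{i-1}\gamma_{l-i}\le C\gamma_l\sum_{i<m}\gamma_i\le C\gamma_l\,m/w.$$

Hence $\rho_l\le\max b_l+CR\gamma_l\,m\eta/w$ for all $l\le m$. This first gives $R\le C+o(R)$, so $R$ is bounded. Taking $l=m$ and using (7) finishes the proof. $\Box$

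**Theorem 2.** *If $a\to\infty$, then $B\sim A\sim D(\alpha)/(a\sqrt{2\pi})$.*

**Proof:** Here $s\to\infty$ and $\alpha\to\infty$. Write $D=D(\alpha)$, $\kappa=\alpha/(n-\alpha)$ and

$$q(t)=\frac{1+\kappa t}{(1+\kappa)t},\qquad v(t)=\frac{\kappa t}{1+\kappa t}=\frac\alpha{nq(t)}.$$

Weighting the mean-one law on $\{0,t\}$ by $(1+\kappa x)/(1+\kappa)$ changes the mass at $t$ from $1/t$ to $q(t)$. A direct calculation gives

$$q(t_b)=p+(1-p)\frac{\alpha-b}{n-b}.\tag{8}$$

Choose $q=1/t_\alpha$ in (2). The equality case of (5) yields

$$A\ge D\sum_{j\ge0}\Big(1-\frac\alpha r\Big)^j\,\mathbb P(\mathrm{Bin}(n,p)=r+j).\tag{9}$$

Since $r/\alpha=s/a=o(s)$, (7) shows that the right side is $(1+o(1))D/(a\sqrt{2\pi})$. As $A\le B$, it remains to bound $B$ from above. The idea is that an initial part of the sample already confines $T$ to a short interval. All estimates below are uniform over admissible sequences.

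*Step 1: the range of $T$.* Let $d=\sqrt a\,p(n-\alpha)/s$. Then $d\le\alpha/\sqrt a$ and $d=o(p(n-\alpha))$. Consider the interval

$$J=\{t_b:\ |b-\alpha|\le d,\ b<r\}.$$

For these $b$, using $r-b\le p(n-b)$, we eventually have

$$\frac{\partial}{\partial b}\log t_b=\frac{n-r}{(n-b)(r-b)}\ge\frac{n-r}{2p(n-\alpha)^2}=\frac a{2d^2}.$$

By Lemma 1, the event $\{T<t_b\}$ with $b=\alpha-d$ contributes to $\mathbb ET^\alpha$ at most

$$t_b^{\alpha-b}D(b)=D\exp\Big(-\int_b^\alpha\log\frac{t_c}{t_b}\,dc\Big)\le De^{-a/4}.$$

The same holds for $\{T>t_b\}$ with $b=\alpha+d$, if $\alpha+d<r$. Thus $\{T\notin J\}$ contributes $o(D/a)$. By (8), uniformly on $J$,

$$q(t)=p+o(p(1-p)),\qquad v(t)\sim\alpha/r.\tag{10}$$

*Step 2: the early observations.* Fix $\varepsilon\in(0,1/2)$ and let $m=\lceil\varepsilon n\rceil$. Write $N_l(t)=\#\{i\le l:X_i\ge t\}$. Put $\kappa_i=\kappa/2$ for $i\le m$ and $\kappa_i=\kappa(1+\varepsilon/2)$ for $i>m$. These numbers average at most $\kappa$, so $\mathbb E\prod_i(1+\kappa_iX_i)\le(1+\kappa)^n$.

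Suppose that $T\in J$ and $j=N_m(T)<\varepsilon r/8$. With $v=v(T)$, we eventually have

$$\frac{\prod_i(1+\kappa_iX_i)}{(1+\kappa T)^r}\ge\Big(1-\frac v2\Big)^j\Big(1+\frac{\varepsilon v}2\Big)^{r-j}\ge e^{-jv+(r-j)\varepsilon v/4}\ge e^{\varepsilon\alpha/16}.$$

By (5), this event contributes at most $De^{-\varepsilon\alpha/16}=o(D/a)$. We are left with

$$G=\{T\in J,\ N_m(T)\ge\varepsilon r/8\}.$$

*Step 3: localization.* Fix $K>0$. For $u>0$, define $u^+$ by $1+\kappa u^+=e^{K/r}(1+\kappa u)$. Let $J'$ be the set of $u>0$ for which $[u,u^+]$ meets $J$. We have $0\le v(u^+)-v(u)\le K/r=o(\alpha/r)$. Hence, uniformly for $u\in J'$,

$$0\le q(u)-q(u^+)=O(p/\alpha)=o(s/n).\tag{11}$$

Since $s/n=p(1-p)/s$, (10) also holds on $J'$. In particular $q(u)<1$, that is, $u>1$. Define

$$\Pi(u)=\prod_{i\le m}\frac{1+\kappa(X_i\wedge u)}{1+\kappa},\qquad g_u(x)=\frac{1+\kappa(x\wedge u^+)\mathbf 1\{x\ge u\}}{1+\kappa},$$

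$$R(u)=(1+\kappa u)^{r-N_n(u)}\,\mathbf 1\{N_n(u)\ge r\}\prod_{i>m}g_u(X_i).$$

Suppose that $u\le T\le u^+$. Then $r$ observations are at least $T$, and $N_n(u)-r$ others are at least $u$. So (5) gives $T^\alpha\le D\,\Pi(T)R(u)$.

On $G$ we have $\log(1+\kappa T)\ge v(T)>K/r$, so $T=u_0^+$ for some $u_0>0$. Moreover, $\Pi(u_0)\le e^{-K\varepsilon/8}\Pi(T)$. Integrating the preceding bound against $d\Pi(u)/\Pi(T)$ over $[u_0,T]\subseteq J'$, we obtain

$$(1-e^{-K\varepsilon/8})\,T^\alpha\mathbf 1_G\le D\int_{J'}R(u)\,d\Pi(u).\tag{12}$$

*Step 4: the later observations.* Fix $u\in J'$. Up to an $\mathcal F_m$-measurable factor, $R(u)$ equals

$$\mathbf 1\{N_n(u)\ge r\}\prod_{i>m}h(X_i),\qquad h(x)=\frac{1+\kappa((x\vee u)\wedge u^+)}{1+\kappa u}.$$

We maximize the conditional expectation of this product by backward induction. At each step the continuation value $V(N)\ge0$ is nondecreasing in the current count $N$. We must maximize the mean of $f(X_i)$, where $f(x)=V(N)$ for $x<u$ and $f(x)=V(N+1)h(x)$ for $x\ge u$.

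The function $f$ is affine on $[u,u^+]$ and constant afterwards. Therefore $f(x)\le f(0)+\lambda x$, where

$$\lambda=\max_{t\in\{u,u^+\}}\frac{f(t)-f(0)}t\ge0.$$

So the mean-one law on $\{0,u\}$ or on $\{0,u^+\}$ is optimal at each step.

For such a sequence, $\prod_{i>m}g_u(X_i)$ is a probability density. Under it, the indicators $\mathbf 1\{X_i\ge u\}$ have conditional means $q(u)$ or $q(u^+)$. By (10) and (11), Lemma 2 applies with $w^2\sim(1-\varepsilon)s^2$. Since $\sum_{j\ge0}(1+\kappa u)^{-j}=1/v(u)\sim r/\alpha$, we get

$$\mathbb E(R(u)\mid\mathcal F_m)\le\frac{1+o(1)}{a\sqrt{2\pi(1-\varepsilon)}}$$

uniformly on $J'$. The measure $d\Pi$ is $\mathcal F_m$-measurable and has expected mass at most one. Take expectations in (12), and then let $K\to\infty$ and $\varepsilon\to0$. $\Box$

**Theorem 3.** *There is an absolute constant $C$ such that $A<B\le CA$ for all $n,k,\alpha$ satisfying (1).*

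**Proof:** Take the extremal iid sample in (2), with values $0$ and $1/q$. If its first $k-1$ terms vanish, the conditional mean of $T^\alpha$ is $q^{r-\alpha}<1$. On this event, replace all later terms by $1$. The new sequence is admissible and the conditional mean becomes $1$. Hence $B>A$.

By Theorem 2, there is $a_0$ such that $B\le2A$ whenever $a\ge a_0$. Let $a<a_0$. By Lemma 1, it suffices to bound from below the sum in (9), an inequality valid for all parameters. Let $S\sim\mathrm{Bin}(n,p)$. Its mean $r$ is an integer, so $r$ is a mode and a median (Jogdeo and Samuels 1968).

If $s\le2a_0$, Chebyshev's inequality gives $\mathbb P(S=r)\ge3/(16s+4)$. If $s>2a_0$, we use $\mathbb E(S-r\mid S\ge r)\le\mathbb E|S-r|\le s$. By Jensen's inequality, the sum is then at least $\frac12(1-a/s)^s\ge\frac12e^{-2a_0}$. $\Box$

**Remark 1.** Theorem 3 fails under (6). For integer $\alpha\le r/2$ we have $D(\alpha)\le t_1\cdots t_\alpha\le2\binom n\alpha/\binom r\alpha$. So, as $a\to\infty$, the sharp bound of Theorem 1 exceeds $A$ by a factor of at least $(1+o(1))\,a\sqrt{\pi/2}$. For the median and $\alpha=\lfloor n/4\rfloor$, this is of order $\sqrt n$.

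## 4 Moments of intermediate order

Our examples lower the positive value of the next observation, and so raise its probability, when too many zeros have occurred. Let $U_1,\dots,U_n$ be iid uniform on $(0,1)$. Let $-s<\vartheta_1\le\dots\le\vartheta_n$, where $\vartheta_i$ is a function of $U_1,\dots,U_{i-1}$. Put

$$p_i=p+\frac sn(\vartheta_i\wedge s)\in(0,1),\qquad \xi_i=\mathbf 1\{U_i\le p_i\},$$

$$M_l=\frac1s\sum_{i\le l}(\xi_i-p_i),\qquad Y_l=M_l+\frac1n\sum_{i\le l}\vartheta_i+\frac{n-l}n\vartheta_l.$$

Set $X_i=\xi_i/p_i$ until $k-1$ zeros have occurred, and $X_i=1$ afterwards. This sequence is admissible.

**Lemma 3.** *For this sequence, $pT\ge1-\sigma s$ always, and $pT\ge e^{-\sigma\vartheta_n}$ on $\{Y_n>0,\ \vartheta_n\le s\}$. If $s\to\infty$ and the $\vartheta_i$ with $i\le tn$ are uniformly bounded, then the polygonal path through the points $(l/n,M_l)$ converges in law on $[0,t]$ to standard Brownian motion.*

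**Proof:** At most $k-1$ terms vanish and the others are at least $1$. So $pT\ge p=1-\sigma s$.

On the stated event, $\sum_i\xi_i=r+sY_n>r$. The switch to constants is then never made, and $pT\ge p/p_n=(1+\sigma\vartheta_n)^{-1}\ge e^{-\sigma\vartheta_n}$.

Finally, $M$ is a martingale with increments bounded by $1/s$. Their conditional variances are $(1+O(1/s))/n$ while $\vartheta_i$ is bounded. The martingale invariance principle (Ethier and Kurtz 1986, Theorem 7.1.4) gives the last assertion. $\Box$

Let $W$ be a standard Brownian motion. A *ratchet* is a finite sequence $\theta_1\le\dots\le\theta_m$ in which $\theta_j$ is a bounded Borel function of $W_{1/m},\dots,W_{(j-1)/m}$. In particular, $\theta_1$ is constant. With $\bar\theta=m^{-1}\sum_j\theta_j$, define

$$\Theta=\begin{cases}\theta_m,&W_1+\bar\theta>0,\\ \infty,&\text{otherwise,}\end{cases}\qquad\qquad\beta(c)=\sup\mathbb Ee^{-c\Theta},\quad c>0.$$

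The supremum is over all $m$ and all ratchets. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *If $s\to\infty$ and $a\to c\in(0,\infty)$, then*

$$\lim p^\alpha B=\beta(c)\ >\ \max_xe^{-cx}\Phi(x)=\lim p^\alpha A.$$

**Proof:** *The iid limit.* Put $q=p(1+\sigma x)$ in (2). By the central limit theorem,

$$(1+\sigma x)^{-\alpha}\,\mathbb P(\mathrm{Bin}(n,q)\ge r)\to e^{-cx}\Phi(x)$$

locally uniformly in $x$. For $x>K$, the left side is at most $e^{-cK}+o(1)$. For $x<-K$, it is at most $e^{4c^2-cK}+o(1)$, by (4) with $b=2\alpha$. This proves the last equality.

*The strict inequality.* Let $x_0$ be a maximizer. The constant ratchet $x_0$ has value $e^{-cx_0}\Phi(x_0)$. Take instead $m=2$, $\theta_1=x_0$ and $\theta_2=x_0+\mathbf 1\{W_{1/2}<-K\}$. Given $W_{1/2}=w<-K$, this multiplies the conditional value by

$$e^{-c}\,\frac{\Phi(\sqrt2(w+x_0+1/2))}{\Phi(\sqrt2(w+x_0))},$$

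which exceeds one for all such $w$ when $K$ is large.

*The lower bound for $B$.* Fix a ratchet. Approximate its functions almost everywhere by uniformly bounded continuous ones, and take running maxima. By Fatou's lemma, it suffices to treat ratchets given by continuous functions.

Let $I_j$ be the set of integers in $((j-1)n/m,\,jn/m]$. For $i\in I_j$, use $\vartheta_i=\theta_j(M_{\lfloor n/m\rfloor},\dots,M_{\lfloor(j-1)n/m\rfloor})$. Lemma 3 gives $\liminf\mathbb E(pT)^\alpha\ge\mathbb Ee^{-c\Theta}$.

*The upper bound for $B$.* We extract a ratchet from an arbitrary admissible sequence. By the conditional quantile transform, we may assume that $X_i$ is a function of $U_1,\dots,U_i$ which is nonincreasing in $U_i$, and that $\mathcal F_i$ is generated by $U_1,\dots,U_i$. For fixed real $x$, put

$$\ell(x)=\frac1{p(1+\sigma x)},\qquad p_i(x)=\mathbb P(X_i\ge\ell(x)\mid\mathcal F_{i-1}).$$

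Then $p_i(x)\le p(1+\sigma x)$ by Markov's inequality, and $\{X_i\ge\ell(x)\}=\{U_i\le p_i(x)\}$ almost surely.

Fix an integer $K\ge2$, let $m=K^2$, and define

$$W^n_t=\frac1s\sum_{i\le tn}(\mathbf 1\{U_i\le p\}-p),\qquad\Delta_j(x)=\frac1s\sum_{i\in I_j}\big(p(1+\sigma x)-p_i(x)\big)\ge0.$$

Write $\Delta=\sum_j\Delta_j$. We need two facts. First, with probability tending to one,

$$T\ge\ell(x)\quad\Longrightarrow\quad\Delta(x)\le x+W_1^n+1/K.\tag{13}$$

Indeed, the number of $U_i\le p(1+\sigma x)$ is $r+s(x+W^n_1)+o_P(s)$. To count the $X_i\ge\ell(x)$, we subtract the sum of the indicators $\mathbf 1\{p_i(x)<U_i\le p(1+\sigma x)\}$, whose compensator is $s\Delta(x)$. For fixed $H$, stop when the compensator reaches $Hs$. The stopped martingale has variance at most $Hs+1$, so the subtracted sum is at least $s(\Delta(x)\wedge H)-o_P(s)$. Since $H$ is arbitrary and $W^n_1$ is tight, (13) follows.

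Second, for $y\le x$ the mean condition gives $\ell(x)p_i(x)+(\ell(y)-\ell(x))p_i(y)\le1$. Dividing by $\ell(x)$ and summing over $I_j$, we get

$$\Delta_j(x)\ge(x-y)\Big(\frac{|I_j|}n-\frac{\sigma\Delta_j(y)}{1+\sigma y}\Big).\tag{14}$$

Let $\Gamma=[-K,K]\cap K^{-1}\mathbb Z$. For $0\le j\le m$, let $y_j$ be the least $y\in\Gamma$ with $\Delta_1(y)+\dots+\Delta_j(y)\le2K$, or $K$ if there is none. The $y_j$ are nondecreasing. Put $\theta_j=y_{j-1}+5/K$, which is determined before block $I_j$. Let $x^*$ be the least $x\in\Gamma$ with $T\ge\ell(x)$, or $\infty$ if there is none.

Suppose that (13) holds on $\Gamma$ and that $W^n_1<K-1$. If $x^*=\infty$, then $(pT)^\alpha\le e^{-cK}+o(1)$. Otherwise (13) gives $x^*>-K$ and $\Delta(x^*)\le2K$. Thus $y_j\le x^*$ and $\Delta_j(y_j)\le2K$ for all $j\ge1$. By (14),

$$\Delta(x^*)\ge x^*-\frac1m\sum_{j=1}^my_j-o(1).$$

Combining this with (13) and $(y_m-y_0)/m\le2/K$, we eventually get $W_1^n+\bar\theta\ge1/K$. Also $\theta_m\le x^*+5/K$ and $T<\ell(x^*-1/K)$. In both cases, therefore,

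$$(pT)^\alpha\le e^{6c/K}e^{-c\theta_m}\mathbf 1\{W_1^n+\bar\theta\ge1/K\}+e^{-cK}+o(1).\tag{15}$$

By (4) and the Cauchy–Schwarz inequality, the excluded event contributes at most $e^{2c^2}\Phi(1-K)^{1/2}+o(1)$ to $\mathbb E(pT)^\alpha$.

Every subsequence has a further subsequence along which $(\theta_j,W^n_{j/m})_{j\le m}$ converges in law. In the limit, the $j$th increment of $W$ is $N(0,1/m)$ and is independent of $\theta_1,\dots,\theta_j$ and the earlier increments. The limit law can thus be produced by drawing each $\theta_j$ from its conditional law given the past, using auxiliary uniform rv's independent of $W$. Given these auxiliary rv's, $\theta$ is a ratchet.

The first term on the right of (15) is bounded and upper semicontinuous. Hence

$$\limsup p^\alpha B\le e^{6c/K}\beta(c)+e^{-cK}+e^{2c^2}\Phi(1-K)^{1/2}.$$

Let $K\to\infty$. $\Box$

## 5 The expectation and other low moments

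As $c\to0$, the control problem becomes that of steering $W$ to a positive endpoint by a nondecreasing drift with the least expected final value. A correction acts in proportion to the remaining time, so this is a one-sided relative of the spaceship problem of Bather and Chernoff (1967). We follow their approach of fitting a solution of the heat equation to a reflecting boundary. For monotone drift constraints in another setting, see Albrecher, Azcue and Muler (2022).

For $0\le t<1$, put

$$\Lambda_t=\max_{u\le t}\big(\sqrt{1-u}-1-W_u\big),\qquad Z_t=1+W_t+\Lambda_t,\qquad\theta^*_t=1+\int_0^t\frac{d\Lambda_u}{1-u}.$$

Then $\zeta_t=Z_t/\sqrt{1-t}\ge1$, and $\Lambda$ increases only when $\zeta_t=1$. Integration by parts shows that $\theta^*$ depends continuously on the path of $W$, in the uniform norm on each $[0,t]$, and that

$$Z_t=W_t+\int_0^t\theta_u^*\,du+(1-t)\theta^*_t.\tag{16}$$

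**Lemma 4.** *The process $L_t=(1-t)^{-1}\zeta_te^{(1-\zeta_t^2)/2}$, $t<1$, is a martingale with $L_0=1$ and $0\le L_t\le1/(1-t)$. Moreover,*

$$\mathbb E\theta_t^*\le2,\qquad\mathbb Ee^{-\zeta_t^2/2}\le1-t,\qquad-\mathbb E(L_tW_1)\ge2-C(1-t)^{1/4}.\tag{17}$$

**Proof:** The function

$$V(t,z)=(1-t)^{-1/2}\exp\Big(\frac12-\frac{z^2}{2(1-t)}\Big)$$

solves $\partial_tV+\frac12\partial_z^2V=0$, and $L_t=-\partial_zV(t,Z_t)$. On the curve $z=\sqrt{1-t}$ we have $\partial_zV=-1/(1-t)$ and $\partial_z^2V=0$. The derivatives are bounded when $t$ stays away from $1$. By Itô's formula, $L_t$ and $V(t,Z_t)+\theta_t^*$ are martingales, starting at $1$ and $2$ respectively.

The bound on $L_t$ holds because $xe^{(1-x^2)/2}\le1$. The first two inequalities in (17) follow from $V\ge0$, $\mathbb EL_t=1$ and $\zeta_t\ge1$.

Next, $\mathbb E(L_t\Lambda_t)=\mathbb E\int_0^tL_u\,d\Lambda_u=\mathbb E\theta_t^*-1$. Since $\mathbb E(L_tW_1)=\mathbb E(L_tW_t)$ and $W_t=Z_t-1-\Lambda_t$,

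$$-\mathbb E(L_tW_1)=\mathbb E\theta_t^*-\mathbb E(L_tZ_t)=2-(1-t)^{-1/2}\,\mathbb E\big[(1+\zeta_t^2)e^{(1-\zeta_t^2)/2}\big].$$

The last expectation is at most $C\,\mathbb Ee^{-3\zeta_t^2/8}\le C(1-t)^{3/4}$, by Jensen's inequality. $\Box$

**Lemma 5.** $\limsup_{c\downarrow0}c^{-1}\log\beta(c)\le-2$.

**Proof:** For any ratchet,

$$\bar\theta=\theta_1+\sum_{j=1}^{m-1}\Big(1-\frac jm\Big)(\theta_{j+1}-\theta_j).$$

Given the path of $W$ up to time $j/m$, the conditional mean of $L_t$ is at most $1/(1-j/m)$. Hence $\mathbb E(L_t\bar\theta)\le\mathbb E\theta_m$. By Lemma 4,

$$\mathbb E\theta_m\ge2-C(1-t)^{1/4}-\frac{\mathbb E(W_1+\bar\theta)^-}{1-t}.\tag{18}$$

Fix $K>0$ and consider a ratchet with $\mathbb E(\Theta\wedge K)\le2$. Since $\Theta\ge-W_1$ always, we have $\mathbb P(\Theta>K)\le3/K$. The truncated ratchet $\theta'_j=(\theta_j\vee(-\sqrt K))\wedge K$ satisfies

$$\theta_m'\le(\Theta\wedge K)+(W_1-\sqrt K)^+,\qquad(W_1+\bar\theta')^-\le(|W_1|+\sqrt K)\,\mathbf 1\{\Theta>K\}.$$

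The last expression has mean at most $C/\sqrt K$. Apply (18) to $\theta'$, let $K\to\infty$, and then let $t\uparrow1$. This shows that for each $\varepsilon>0$ there is $K$ such that every ratchet has $\mathbb E(\Theta\wedge K)\ge2-\varepsilon$.

As $|\Theta\wedge K|\le K+|W_1|$, Taylor's formula gives

$$\mathbb Ee^{-c\Theta}\le\mathbb Ee^{-c(\Theta\wedge K)}\le1-(2-\varepsilon)c+O(c^2),$$

uniformly over ratchets. $\Box$

We can now prove the second-order formula.

**Theorem 5.** *If $s\to\infty$ and $a\to0$, then*

$$B^{1/\alpha}=\frac nr\big(1-(2+o(1))\,\sigma\big).\tag{19}$$

*Moreover, $(1-pA^{1/\alpha})/\sigma\to\infty$ and $B/A\to1$.*

**Proof:** Fix $c>0$. Eventually $\alpha\le c/\sigma<r$. Lyapunov's inequality and Theorem 4, applied at the order $c/\sigma$, give

$$\limsup\sigma^{-1}\log(pB^{1/\alpha})\le c^{-1}\log\beta(c).$$

Since $\sigma\to0$, Lemma 5 yields the upper bound in (19).

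The same argument applies to $A$, and $c^{-1}\log\max_xe^{-cx}\Phi(x)\to-\infty$ as $c\downarrow0$. This proves the assertion about $A^{1/\alpha}$. Choosing $q=p(1+\sigma K)$ in (2) gives $\liminf p^\alpha A\ge\Phi(K)$ for every $K$. With (4), this shows that $B/A\to1$.

It remains to prove the lower bound in (19). By Lyapunov's inequality, we may take $\alpha=1$. We use the construction of Section 4 with $\vartheta_i\ge0$. Lemma 3 then gives

$$\frac{1-p\,\mathbb ET}\sigma\le\mathbb E\vartheta_n+s\,\mathbb P(Y_n\le0).\tag{20}$$

*The construction.* Fix $\delta\in(0,1)$ and $K>1$. Put

$$\tau_j=2^{-j}\delta,\qquad z_j=\tau_j^{2/5},\qquad n_j=n-\lceil\tau_jn\rceil,\qquad0\le j\le j^*,$$

where $j^*$ is the last index with $\tau_j\ge1/s$. Let $n_{j^*+1}=n$. Since $n\ge4s^2$, the $n_j$ are eventually strictly increasing, and $n-n_j\le2\tau_jn$.

For $i\le n_0$, take $\vartheta_i=K\wedge\theta^*_{(i-1)/n}$, with $\theta^*$ computed from the polygonal path of $M$. After step $n_j$, for $0\le j\le j^*$, raise $\vartheta$ by

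$$\frac n{n-n_j}(z_j-Y_{n_j})^+\le\frac{(z_j-Y_{n_j})^+}{\tau_j},$$

and keep it constant through step $n_{j+1}$. Then

$$Y_{n_{j+1}}\ge z_j+H_j,\qquad H_j=M_{n_{j+1}}-M_{n_j}.$$

*The later raises.* Given the past, $sH_j$ is a centered binomial rv. Its variance is at most $4\tau_js^2$, because $p_i(1-p_i)\le2p(1-p)$. A centered binomial rv with variance $w^2$ has sixteenth moment at most $C(w^{16}+w^2)$, by Rosenthal's inequality. As $\tau_js^2\ge1$, we get $\mathbb EH_j^{16}\le C\tau_j^8$. Hence, for $j<j^*$,

$$\mathbb E(z_{j+1}-Y_{n_{j+1}})^+\le\frac{\mathbb EH_j^{16}}{(z_j-z_{j+1})^{15}}\le C\tau_j^2.$$

The raises after steps $n_1,\dots,n_{j^*}$ therefore have total mean at most $C\delta$. Similarly, since $\tau_{j^*}<2/s$,

$$s\,\mathbb P(Y_n\le0)\le Cs\,\tau_{j^*}^8z_{j^*}^{-16}\le Cs^{-3/5}\to0.$$

*The initial phase and the first raise.* By Lemma 3 and (17), $\limsup\mathbb E\vartheta_{n_0}\le2$. The rv $Y_{n_0}$ is bounded in $L^2$. It converges in law to the right side of (16) at $t=1-\delta$, with $\theta^*$ replaced by $K\wedge\theta^*$. This limit increases to $Z_{1-\delta}$ as $K\to\infty$. Thus (20) gives

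$$\limsup\frac{1-pB_{k:n}(1)}\sigma\le2+\frac{\mathbb E(z_0-Z_{1-\delta})^+}\delta+C\delta.\tag{21}$$

Let $t=1-z_0^2<1-\delta$. Then $Z_{1-\delta}\ge z_0\zeta_t+W_{1-\delta}-W_t$. The Gaussian tail bound, Jensen's inequality and (17) give

$$\mathbb P(Z_{1-\delta}\le z_0)\le\mathbb Ee^{-(\zeta_t-1)^2/2}\le C\,\mathbb Ee^{-9\zeta_t^2/20}\le Cz_0^{9/5}.$$

Since $Z_{1-\delta}\ge0$, the middle term of (21) is at most $Cz_0^{14/5}/\delta=C\delta^{3/25}$. Let $\delta\to0$. $\Box$

Applying Theorems 2, 4 and 5 along subsequences gives the following criterion.

**Corollary 1.** *Let $\min\{k,n-k\}\to\infty$. Then $B/A\to1$ if and only if $\alpha\sigma$ has no limit point in $(0,\infty)$.*

**Example 1.** For the median of a sample of odd size, $n/r=2+O(1/n)$ and $\sigma\sim n^{-1/2}$. Hence

$$B_{k:n}(1)=2-\frac{4+o(1)}{\sqrt n},\qquad\text{while}\qquad\sqrt n\,(2-A_{k:n}(1))\to\infty.$$

The iid moment bound fails under (3) by a factor bounded away from one precisely at orders $\alpha\asymp\sqrt n$.

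## 6 The second order statistic

For $k=2$ and integer $\alpha$, a single change of distribution is optimal for every $n$.

**Theorem 6.** *Let $n\ge3$, $\alpha\in\{1,\dots,n-2\}$ and $m=n-\alpha$. Then*

$$B_{2:n}(\alpha)=1+\alpha\,\frac{(m-1)^{m-1}}{m^m},$$

*and the bound is attained.*

**Proof:** Let $q=1-1/m$, which maximizes $(1-q)q^{m-1}$ on $[0,1]$. Draw observations from the mean-one law on $\{0,1/q\}$. As soon as a zero occurs among the first $m$, set all later observations equal to $1$. Then

$$\mathbb ET^\alpha=1-q^m+q^{m-\alpha}\big(q^\alpha+\alpha(1-q)q^{\alpha-1}\big)=1+\alpha(1-q)q^{m-1},$$

which is the stated value.

Now take any admissible sequence. Let $u\le v$ be the two smallest of $X_1,\dots,X_m$. If $v\le1$, then $T\le1$. If $v>1$, put $y_i=X_{m+i}\wedge v$ for $1\le i\le\alpha$, and

$$f(y)=\prod_iy_i+u\sum_i\Big(1-\frac{y_i}v\Big)\prod_{j\ne i}y_j.$$

We claim that $T^\alpha\le f(y)$. By symmetry, let $y_1$ be the smallest coordinate. If $y_1\ge u$, then $T=y_1$ and the claim is clear. If $y_1<u$, then $T\le u$ and $T\le y_j$ for $j\ge2$, so

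$$f(y)\ge\Big(y_1+u-\frac{uy_1}v\Big)\prod_{j\ge2}y_j\ge uT^{\alpha-1}\ge T^\alpha.$$

On $[0,v]^\alpha$, the function $f$ is affine and nondecreasing in each coordinate. Each $y_i$ has conditional mean at most $1$. Successive conditioning gives

$$\mathbb E(T^\alpha\mid\mathcal F_m)\le f(1,\dots,1)=1+\alpha u\Big(1-\frac1v\Big)\le1+\alpha(1-q)q^{m-1}\,uv^{m-1}.$$

The final bound also holds when $v\le1$. Since $uv^{m-1}\le X_1\cdots X_m$, taking expectations completes the proof. $\Box$

**Remark 2.** Example 1 of Papadatos (2021) gives $A_{2:n}(\alpha)=(n/m)^m\big((m-1)/(n-1)\big)^{m-1}$. If $\alpha/n\to\lambda\in(0,1)$ through integers $\alpha$, then $B/A\to e^\lambda(1-\lambda+\lambda/e)$. Taking $\lambda=1/(e-1)$ shows that the constant in Theorem 3 is at least

$$(1-1/e)\,e^{1/(e-1)}>1.13.$$

We have not determined its best value, nor a closed form for $\beta$.

## References

Albrecher, H.; Azcue, P.; Muler, N. (2022). Optimal ratcheting of dividends in a Brownian risk model. *SIAM J. Financial Math.* **13**. arXiv:2012.10632.

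Bather, J.; Chernoff, H. (1967). Sequential decisions in the control of a spaceship. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **3**, 181–207.

Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32**, 1650–1673.

Caraux, G.; Gascuel, O. (1992). Bounds on distribution functions of order statistics for dependent variates. *Statist. Probab. Lett.* **14**, 103–105.

Ethier, S.N.; Kurtz, T.G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

Gumbel, E.J. (1954). The maxima of the mean largest value and of the range. *Ann. Math. Statist.* **25**, 76–84.

Hartley, H.O.; David, H.A. (1954). Universal bounds for mean range and extreme observation. *Ann. Math. Statist.* **25**, 85–99.

Jogdeo, K.; Samuels, S.M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* **39**, 1191–1195.

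Lin, L.; Sun, L.; Wang, R. (2026). Optimal transport and risk measurement for order statistics. arXiv:2611.39372.

Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Ann. Math. Statist.* **24**, 107–113.

Osękowski, A. (2010). Sharp inequalities for sums of nonnegative random variables and for a martingale conditional square function. *ALEA* **7**, 243–256.

Papadatos, N. (1997). Exact bounds for the expectations of order statistics from non-negative populations. *Ann. Inst. Statist. Math.* **49**, 727–736.

Papadatos, N. (2021). Optimal moment inequalities for order statistics from nonnegative random variables. *Probab. Engrg. Inform. Sci.* **35**(2). arXiv:1806.05095.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* **77**, 279–303.

Rychlik, T. (1992). Stochastically extremal distributions of order statistics for dependent samples. *Statist. Probab. Lett.* **13**, 337–341.

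Schmidt, J.P.; Siegel, A.; Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8**, 223–250.

Vovk, V.; Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* **49**, 1736–1754.
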